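\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tint}{\int_{t_o}^{t_f}\!dt\,}
\newcommand{\bsum}{\sum_{\langle xy\rangle}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Minimal heat release by controlled Markov jump processes:\\ the optimal control equations from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muratore-Ginanneschi, Mej\'ia-Monasterio and Peliti derived equations of Hamilton--Jacobi--Bellman type for the protocol that steers a Markov jump process between two distributions with least heat, when the symmetric part of the rates is fixed. We give a short proof of their result, for protocols with strictly positive probabilities and finite entropy production. One elementary inequality on a single bond yields both the equations and the minimality of their solutions. On a finite network, and on a finite or infinite one-dimensional lattice with constant nearest-neighbor symmetric rates, such a protocol solves the equations if and only if it is a global minimizer, and there is at most one. We do not address existence. Written as conservation laws, the lattice equations converge to those of the Langevin problem whenever the rescaled fields converge locally uniformly to continuous limits with positive density.
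\end{abstract}

\section{Introduction}

A small system that is driven from one state to another in finite time releases heat into its surroundings, and the amount depends on how it is driven. Schmiedl and Seifert \cite{ScSe} asked for the least costly protocol. For overdamped Langevin dynamics between prescribed distributions the answer is given by optimal transport, and the current velocity obeys the Burgers equation \cite{AuMeMG,AuGa}.

Muratore-Ginanneschi, Mej\'ia-Monasterio and Peliti \cite{MMP} found the counterpart for jump processes. Their main result is that, when the symmetric part of the rates (the \emph{reduced traffic}) is fixed, the optimal protocol obeys a system of Hamilton--Jacobi--Bellman type, and that the second variation at a solution is non-negative. On a one-dimensional lattice the system reduces to the Langevin one as the mesh vanishes. Their derivation introduces a matrix-valued value function, applies Bellman's principle in a weak form, and then computes the second variation separately.

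The shortest derivation of the equations that we know is due to Remlein and Seifert \cite{ReSe}, who adjoin the dynamics of a finite network with Lagrange multipliers. It gives stationarity conditions. To obtain the whole result from it one must still justify the multiplier rule for a fixed final state, prove minimality, and treat infinite state spaces. Kobayashi, Robin and Horiguchi \cite{KoRoHo} recover the equations from a general theory of value functions and Pontryagin equations for reaction networks, using the convexity of the entropy production in the current. Dechant and van der Meer \cite{MeDe,DeMe} study the minimization over forces at a given evolution of the probabilities, which is a convex problem.

Here we prove necessity and minimality together. The entropy production of a bond lies above its tangent planes, as a function of the current and the two occupation probabilities \emph{jointly}. Summing this inequality over bonds expresses the difference between the costs of two protocols as a linear term plus a non-negative remainder. The linear term vanishes identically exactly when the control equations hold. No value function, multiplier theorem or computation of a second variation is needed.

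The ingredients have a history. Convexity in density and current is the idea of Benamou and Brenier \cite{BeBr}. On graphs, with a concave mean of the probabilities as mobility, it was used by Erbar and Maas \cite{ErMa} for quadratic costs and by Peletier, Rossi, Savar\'e and Tse \cite{PeRoSaTs} for non-quadratic ones. Our lemma is an explicit instance of their construction. Lower bounds from discrete Hamilton--Jacobi equations appear, for quadratic costs, in \cite{GaLiMo,ErMaWi}. Varying the current around a cycle is taken from \cite{ReSe,DeMe}. Our contribution is to assemble these ideas into a short and complete proof of the result of \cite{MMP}. We use no theorem from any of these papers.

Two side remarks of \cite{MMP} need amending. The bound on the reduced traffic that makes the problem non-trivial is an upper bound, not a lower one (\S\ref{sec:free}). The restriction to nearest-neighbor jumps is a hypothesis on the reduced traffic and does not follow from optimality (\S\ref{sec:three}). We therefore work on an arbitrary network, which covers both the all-to-all and the nearest-neighbor equations of \cite{MMP}. As in \cite{MMP}, probabilities are strictly positive and the existence of a minimizer is not proved.

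The paper is arranged as follows. In \S\ref{sec:jump} we describe protocols by their currents, and in \S\ref{sec:cost} we prove the inequality. The main result is proved in \S\ref{sec:oc} and the continuum limit in \S\ref{sec:cl}. In \S\ref{sec:three} we look at three states. The appendix goes beyond what is shown in \cite{MMP}: it extends minimality on the infinite lattice to competitors that differ on infinitely many bonds.

\section{Markov jump process in terms of currents}\label{sec:jump}

Let $\bS$ be the vertex set of a finite or countable connected graph. We call the edges \emph{bonds} and write $\bsum$ for a sum that counts each bond once. Jumps occur only along bonds, and the rate from $y$ to $x$ at time $t\in[t_o,t_f]$ is
\begin{equation}
K_t(x|y)=G_{xy}(t)\,e^{A_{xy}(t)/2},\qquad G_{xy}=G_{yx},\quad A_{xy}=-A_{yx}.
\end{equation}
On each bond the reduced traffic $G_{xy}$ is a positive continuous function of time. Let $m_x(t)>0$ be the probability of the state $x$, and introduce the \emph{driving function}
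\begin{equation}\label{eq:F}
F_{xy}=A_{xy}-\ln m_x+\ln m_y .
\end{equation}
The net current from $y$ to $x$ is
\begin{equation}\label{eq:j}
j_{xy}=K_t(x|y)\,m_y-K_t(y|x)\,m_x=2G_{xy}\sqrt{m_xm_y}\,\sinh\frac{F_{xy}}2 ,
\end{equation}
and the master equation reads
\begin{equation}\label{eq:master}
\dot m_x=\sum_y j_{xy}.
\end{equation}
Given $G$ and $m$, equations \eqref{eq:F} and \eqref{eq:j} put $A$ in one-to-one correspondence with $j$. We may therefore take the current as the control.

Fix strictly positive probability distributions $m_o$ and $m_f$. A \emph{protocol} is a pair $(m,j)$ with the following properties.
\begin{itemize}
\item $m(t)$ is a strictly positive probability distribution, each $m_x$ is absolutely continuous, $m(t_o)=m_o$ and $m(t_f)=m_f$.
\item $j$ is antisymmetric, $\sum_y|j_{xy}|$ is integrable in time for each $x$, and \eqref{eq:master} holds.
\item The entropy production $\cS$, defined in \eqref{eq:S} below, is finite.
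\end{itemize}
Equations involving $j$ or $F$ are understood for almost every $t$.

\section{Heat release as a convex cost functional}\label{sec:cost}

\subsection{Heat and entropy production}

The entropy production and the heat released at inverse temperature $\beta$ are
\begin{equation}\label{eq:S}
\cS=\tint\bsum c_{xy},\quad c_{xy}=j_{xy}F_{xy}\ge0,
\qquad\qquad
\beta\cQ=\tint\bsum j_{xy}A_{xy}.
\end{equation}
Let $S(m)=-\sum_xm_x\ln m_x$. By \eqref{eq:F} and \eqref{eq:master},
$\bsum j_{xy}(A_{xy}-F_{xy})=\sum_x\dot m_x\ln m_x=-\frac{d}{dt}S(m)$. Hence
\begin{equation}\label{eq:heat}
\beta\cQ=\cS-S(m_f)+S(m_o).
\end{equation}
On an infinite state space we assume, when speaking of heat, that $S(m_o)$ and $S(m_f)$ are finite. The computation is then valid whenever $\sum_{x,y}|j_{xy}\ln m_x|$ is integrable, and otherwise we take \eqref{eq:heat} as the definition of $\cQ$. Since $m_o$ and $m_f$ are prescribed, minimizing $\cQ$ is the same as minimizing $\cS$.

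\subsection{An inequality on a single bond}

Fix a bond and a time, and drop the indices of $G$, $j$, $F$ and $c$. By \eqref{eq:j}, $F$ and $c=jF$ are smooth functions of the triple $(m_x,m_y,j)\in(0,\infty)^2\times\mathbb R$. Put
\begin{equation}
\ell(F)=F+2\tanh\frac F2,\qquad\text{so that}\qquad \ell'(F)=2-\tanh^2\frac F2\in(1,2].
\end{equation}

\begin{lemma}
Let $(m_x,m_y,j)$ have driving function $F$, and let $(\tilde m_x,\tilde m_y,\tilde\jmath)$ have cost $\tilde c$. Then
\begin{equation}\label{eq:key}
r:=\tilde c-\ell(F)\,\tilde\jmath+j\tanh\frac F2\,\Bigl(\frac{\tilde m_x}{m_x}+\frac{\tilde m_y}{m_y}\Bigr)\ \ge\ 0,
\end{equation}
with equality if and only if $\tilde\jmath=j\,\tilde m_x/m_x=j\,\tilde m_y/m_y$.
\end{lemma}

\begin{proof}
At $u=\sinh(F/2)$ the function $\psi(u)=2u\arsinh u$ has value $uF$ and slope $\ell(F)$. The slope increases strictly, so $\psi$ lies above its tangent:
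\[
\psi(\tilde u)\ge\ell(F)\,\tilde u-2u\tanh\frac F2 .
\]
Take $\tilde u=\tilde\jmath/(2G\sqrt{\tilde m_x\tilde m_y})$ and multiply by $2G\sqrt{\tilde m_x\tilde m_y}$. With $a=\tilde m_x/m_x$ and $b=\tilde m_y/m_y$ this gives
\[
\tilde c\ \ge\ \ell(F)\,\tilde\jmath-2\sqrt{ab}\;j\tanh\frac F2\ \ge\ \ell(F)\,\tilde\jmath-(a+b)\,j\tanh\frac F2 ,
\]
because $j\tanh(F/2)\ge0$. The first inequality is an equality exactly when $\tilde u=u$, that is, $\tilde\jmath=j\sqrt{ab}$. The second is an equality exactly when $j=0$ or $a=b$.
\end{proof}

Writing $\delta$ for the second triple minus the first, we can restate \eqref{eq:key} as
\begin{equation}\label{eq:dc}
\delta c=\ell(F)\,\delta j-j\tanh\frac F2\,\Bigl(\frac{\delta m_x}{m_x}+\frac{\delta m_y}{m_y}\Bigr)+r .
\end{equation}
As a function of the second triple, $r$ is smooth and has a minimum at the first, so its differential vanishes there. The linear terms in \eqref{eq:dc} are therefore the differential of $c$. In particular
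\begin{equation}\label{eq:bounds}
\Bigl|\frac{\partial c}{\partial j}\Bigr|\le2|F|\le\frac{2|j|}{G\sqrt{m_xm_y}},
\qquad
\Bigl|\frac{\partial c}{\partial\ln m_x}\Bigr|=\Bigl|\frac{\partial c}{\partial\ln m_y}\Bigr|\le|j| .
\end{equation}

\section{Optimal control of the entropy production}\label{sec:oc}

\subsection{Unbounded reduced traffic admits no minimizer}\label{sec:free}

At fixed $(m,j)$ the cost $c=2j\arsinh\bigl(j/(2G\sqrt{m_xm_y})\bigr)$ decreases to zero as $G$ grows. Take any protocol and replace $G$ by $\lambda G$. By dominated convergence $\cS\to0$ as $\lambda\to\infty$. On the other hand $\cS=0$ forces $j=0$. So if $m_o\ne m_f$ and $G$ is a free control, or is only bounded from below, no protocol is optimal. If $G$ is bounded from above, nothing is lost by setting it equal to its bound. From now on $G$ is fixed.

\subsection{Fixed reduced traffic leads to Hamilton--Jacobi--Bellman equations}

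To a protocol we attach the non-negative integrable functions
\begin{equation}\label{eq:W}
W_x=\frac1{m_x}\sum_y j_{xy}\tanh\frac{F_{xy}}2
=2\sum_yG_{xy}\sqrt{\frac{m_y}{m_x}}\,\sinh\frac{F_{xy}}2\tanh\frac{F_{xy}}2 .
\end{equation}
A \emph{finite modification} of a protocol is a protocol whose current differs from it on finitely many bonds at most. If $\bS$ is finite, every protocol is a finite modification of every other.

\begin{theorem}\label{thm:main}
For fixed $G$, a protocol minimizes the heat among its finite modifications if and only if there are absolutely continuous functions $B_x(t)$ such that, for all bonds and states,
\begin{equation}\label{eq:hjb}
F_{xy}+2\tanh\frac{F_{xy}}2=B_y-B_x,\qquad\qquad \dot B_x=W_x .
\end{equation}
In that case every other finite modification releases strictly more heat.
\end{theorem}

\begin{proof}
Let $B_x$ be any primitive of $W_x$, and set $\kappa_{xy}=\ell(F_{xy})+B_x-B_y$. For a finite modification, $\delta m$ is supported on finitely many states and vanishes at $t_o$ and $t_f$. Summed over bonds, the middle term of \eqref{eq:dc} is $-\sum_xW_x\,\delta m_x$. An integration by parts and \eqref{eq:master} give
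\[
-\tint\sum_xW_x\,\delta m_x=\tint\sum_xB_x\,\delta\dot m_x=\tint\bsum(B_x-B_y)\,\delta j_{xy}.
\]
Therefore
\begin{equation}\label{eq:identity}
\boxed{\ \delta\cS=\tint\bsum\kappa_{xy}\,\delta j_{xy}+\tint\bsum r_{xy},\qquad r_{xy}\ge0 .\ }
\end{equation}
We use this only when $F$ or $\delta j$ is bounded on each modified bond, and all terms are then integrable.

\emph{Sufficiency.} If \eqref{eq:hjb} holds then $\kappa=0$, so $\delta\cS\ge0$. If $\delta\cS=0$, the Lemma gives $\tilde\jmath_{xy}/\tilde m_x=j_{xy}/m_x$ on every bond. Summing over $y$ shows that $\ln\tilde m_x$ and $\ln m_x$ have the same derivative. Hence $\tilde m=m$ and $\tilde\jmath=j$.

\emph{Necessity.} Let $\eta$ be a bounded antisymmetric current on finitely many bonds, with $\int_{t_o}^{t_f}dt\sum_y\eta_{xy}=0$ for every $x$. For small $|\varepsilon|$ the current $j+\varepsilon\eta$ defines, through \eqref{eq:master}, a positive evolution from $m_o$ to $m_f$. By \eqref{eq:bounds}, $|\partial_\varepsilon c_{xy}|$ is at most $C(1+|j_{xy}|)$ on the modified bonds, at most $C|j_{xy}|$ on the bonds adjacent to them, and zero elsewhere. So we have a finite modification, and $\cS$ may be differentiated term by term. Since $r$ has zero differential at $\varepsilon=0$, minimality and \eqref{eq:identity} give
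\[
\tint\bsum\kappa_{xy}\,\eta_{xy}=0 .
\]
Choosing $\eta$ on a single bond, with zero time average, shows that each $\kappa_{xy}$ is constant in time. Choosing a constant current around a cycle shows that these constants sum to zero around every cycle. Thus $\kappa_{xy}=k_y-k_x$ for some constants $k_x$, and $B_x+k_x$ satisfies \eqref{eq:hjb}.
\end{proof}

Equations \eqref{eq:hjb} are the stationarity condition and the equation for the auxiliary field in \cite{MMP}. By Theorem~\ref{thm:main}, every global minimizer on a countable network satisfies them. On a finite network every protocol that satisfies them is the unique global minimizer, and in particular its second variation is non-negative.

\subsection{The one-dimensional lattice}

Let $\bS$ be a finite or infinite interval of $\mathbb Z$. Join nearest neighbors by bonds, with $G=1/t_c$ for a constant $t_c>0$. Write
\[
\phi_x=\sqrt{m_x},\qquad V_x=F_{x+1,x},\qquad J_x=j_{x+1,x},\qquad w(V)=2\sinh\frac V2\tanh\frac V2 .
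\]
Terms that involve a site outside $\bS$ are to be omitted.

\begin{theorem}\label{thm:line}
On this lattice a protocol minimizes the heat among all protocols if and only if, after a change on a null set of times, all $V_x$ and $\phi_x$ are continuously differentiable and
\begin{subequations}\label{eq:system}
\begin{align}
t_c\Bigl(2-\tanh^2\frac{V_x}2\Bigr)\dot V_x
&=w(V_x)\Bigl[\frac{\phi_{x+1}}{\phi_x}-\frac{\phi_x}{\phi_{x+1}}\Bigr]
+w(V_{x-1})\frac{\phi_{x-1}}{\phi_x}-w(V_{x+1})\frac{\phi_{x+2}}{\phi_{x+1}},\\
t_c\,\dot\phi_x&=\phi_{x-1}\sinh\frac{V_{x-1}}2-\phi_{x+1}\sinh\frac{V_x}2 .
\end{align}
\end{subequations}
There is at most one such protocol, and its entropy production is
\begin{equation}\label{eq:min}
\cS_\star=\frac2{t_c}\tint\sum_x\phi_x\phi_{x+1}\,V_x\sinh\frac{V_x}2 .
\end{equation}
\end{theorem}

\begin{proof}
Equations \eqref{eq:hjb} and \eqref{eq:master} imply that each $\ell(V_x)$ is absolutely continuous and that
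\begin{equation}\label{eq:cons}
\frac{d}{dt}\ell(V_x)+W_{x+1}-W_x=0,\qquad\qquad \dot m_x+J_x-J_{x-1}=0 .
\end{equation}
Conversely, given \eqref{eq:cons}, take a primitive $B$ of $W$ at one site and extend it by $B_{x+1}=B_x-\ell(V_x)$. This solves \eqref{eq:hjb}. Now $\ell$ is a diffeomorphism of $\mathbb R$, and
\[
t_cW_x=w(V_x)\frac{\phi_{x+1}}{\phi_x}+w(V_{x-1})\frac{\phi_{x-1}}{\phi_x},
\qquad t_cJ_x=2\phi_x\phi_{x+1}\sinh\frac{V_x}2 .
\]
So for a solution of \eqref{eq:cons} the functions $V_x$, $W_x$ and $J_x$ are continuous, hence $V_x$ and $\phi_x$ are $C^1$, and substitution turns \eqref{eq:cons} into \eqref{eq:system}. Formula \eqref{eq:min} is \eqref{eq:S}.

Theorem~\ref{thm:main} now shows that every minimizer solves \eqref{eq:system}, and that every protocol solving \eqref{eq:system} is strictly better than its other finite modifications. For finite $\bS$ this is the assertion. For infinite $\bS$, competitors that differ on infinitely many bonds are treated in Appendix~\ref{ap:inf}.
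\end{proof}

\section{Continuum limit}\label{sec:cl}

The conservation form \eqref{eq:cons} lets us pass to the limit using leading orders only. Give the lattice the mesh $h$, and set
\[
t_c=\beta\tau h^2,\qquad m_x=h\,\rho^h(x,t),\qquad V_x=\beta h\,v^h(x,t),
\]
with $\tau>0$ fixed. Extend lattice fields to step functions of $x$. Suppose that, as $h\to0$, $\rho^h\to\rho$ and $v^h\to v$ locally uniformly on an open region of space-time, where $\rho$ and $v$ are continuous and $\rho>0$. Since $\sinh s\sim s$ and $\tanh s\sim s$ at the origin,
\[
\frac{\ell(V_x)}h\to2\beta v,\qquad W_x\to\frac{\beta v^2}\tau,\qquad J_x\to\frac{\rho v}\tau,\qquad \frac{J_xV_x}h\to\frac{\beta\rho v^2}\tau
\]
locally uniformly. The last limit is the density of entropy production of a diffusion with diffusivity $1/(\beta\tau)$ and current velocity $v/\tau$.

Divide the left-hand sides of \eqref{eq:cons} by $h$, integrate against a smooth compactly supported function, and move the time derivative and the difference quotient onto that function. The limits above show that the left-hand sides converge as distributions, up to the factors $2\beta/\tau$ and $1/\tau$, to those of
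\begin{equation}\label{eq:burgers}
\tau\,\partial_tv+\partial_x\frac{v^2}2=0,\qquad\qquad\tau\,\partial_t\rho+\partial_x(\rho v)=0 .
\end{equation}
These are the equations of the Langevin problem \cite{AuMeMG,AuGa}. In particular, if the lattice fields solve \eqref{eq:system}, then $(\rho,v)$ solves \eqref{eq:burgers} weakly, and classically wherever it is $C^1$.

\section{Example: three states with all jumps allowed}\label{sec:three}

In \cite{MMP} the system \eqref{eq:system} is reached by taking $G=1/t_c$ on all pairs of states and then counting degrees of freedom. Theorem~\ref{thm:main} accounts for that count without removing any bond: on $N$ states the driving function is determined by the $N-1$ independent differences of $B$.

The longer bonds do carry current. Take $\bS=\{0,1,2\}$ with $G=1/t_c$ on all three pairs, and suppose that an optimal protocol has $j_{02}\equiv0$. Then $B_0=B_2$ by \eqref{eq:hjb}, so $F_{01}=F_{21}$, and
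\[
t_c\,\dot\phi_0=\phi_1\sinh\frac{F_{01}}2=t_c\,\dot\phi_2 .
\]
Thus $\phi_0-\phi_2$ is constant in time. This is impossible for the transition $(0.9,0.05,0.05)\mapsto(0.05,0.05,0.9)$ studied numerically in \cite{MMP}. A solution of \eqref{eq:system} for these data is the unique optimum on the chain, by Theorem~\ref{thm:line}, but it is not optimal on the triangle.

\section{Conclusions}

At fixed reduced traffic, the control equations of \cite{MMP} and the minimality of their solutions both follow from the identity \eqref{eq:identity}. That identity is the tangent-plane inequality \eqref{eq:key} summed over bonds. The auxiliary field $B$ need not be introduced as a value function or a multiplier, because it is the time integral of the explicit quantity \eqref{eq:W}. In practice, any strictly positive solution of the boundary value problem on a finite network is the unique global optimum, however it was found. We have not determined for which boundary data such a solution exists.

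\appendix
\section{Arbitrary competitors on the infinite lattice}\label{ap:inf}

We complete the proof of Theorem~\ref{thm:line} for infinite $\bS$. Let $(m,J)$ be a protocol solving \eqref{eq:system}, with its fields $V$, $W$ and $B$. Let $(\tilde m,\tilde J)$ be any protocol, and let $r_x\ge0$ be the remainder \eqref{eq:key} on the bond $\{x,x+1\}$. We show that
\begin{equation}\label{eq:goal}
\tilde\cS\ \ge\ \cS+\tint\sum_xr_x .
\end{equation}
Minimality and uniqueness then follow as in the sufficiency part of Theorem~\ref{thm:main}. The method is to discard a mass $\varepsilon$ from each tail.

\emph{Truncation.} For any protocol, the cases $|V_x|\ge1$ and $|V_x|<1$ give $|J_x|\le J_xV_x+2\phi_x\phi_{x+1}/t_c$. Hence
\begin{equation}\label{eq:l1}
\tint\sum_x|J_x|\le\cS+\frac{2(t_f-t_o)}{t_c}<\infty .
\end{equation}
Summing the master equation, we find that $M_x=\sum_{y\le x}m_y$ is absolutely continuous with $\dot M_x=-J_x$. It also follows that $\sup_t|M_x(t)-M_x(t_o)|\to0$ as $|x|\to\infty$. For $0<\varepsilon<1/2$ define
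\[
M_x^\varepsilon=\min\{\max\{M_x,\varepsilon\},1-\varepsilon\},\qquad
m_x^\varepsilon=M_x^\varepsilon-M_{x-1}^\varepsilon,\qquad
J_x^\varepsilon=-\dot M_x^\varepsilon=J_x\,\mathbf 1_{\{\varepsilon<M_x<1-\varepsilon\}} .
\]
Then $\dot m^\varepsilon_x=J^\varepsilon_{x-1}-J^\varepsilon_x$ and $0\le m_x^\varepsilon\le m_x$. The pair $(m^\varepsilon,J^\varepsilon)$ vanishes outside a finite set of sites that does not depend on $t$, and it tends to $(m,J)$ pointwise as $\varepsilon\to0$. The values of $m^\varepsilon$ at $t_o$ and $t_f$ depend only on $m_o$, $m_f$ and $\varepsilon$.

\emph{The linear term.} We truncate both protocols. By \eqref{eq:hjb},
\[
\sum_x\bigl[\ell(V_x)\tilde J_x^\varepsilon-W_x\tilde m_x^\varepsilon\bigr]=-\frac d{dt}\sum_xB_x\tilde m_x^\varepsilon ,
\]
and the same holds without tildes. The boundary values agree, so
\begin{equation}\label{eq:Lambda}
\Lambda_\varepsilon:=\tint\sum_x\bigl[\ell(V_x)\tilde J_x^\varepsilon-W_x\tilde m_x^\varepsilon\bigr]
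=\tint\sum_x\bigl[\ell(V_x)J_x^\varepsilon-W_xm_x^\varepsilon\bigr].
\end{equation}
We have $0\le\ell(V_x)J_x\le2J_xV_x$ and $\sum_xW_xm_x=2\sum_xJ_x\tanh(V_x/2)\le\sum_xJ_xV_x$. Dominated convergence in the last member of \eqref{eq:Lambda} gives $\Lambda_\varepsilon\to\cS$.

\emph{The cost of truncating.} Split the middle member of \eqref{eq:Lambda} into the bond contributions
\[
\lambda_x^\varepsilon=\ell(V_x)\tilde J_x^\varepsilon-J_x\tanh\frac{V_x}2\,\Bigl(\frac{\tilde m_x^\varepsilon}{m_x}+\frac{\tilde m_{x+1}^\varepsilon}{m_{x+1}}\Bigr).
\]
If $\tilde M_x\notin(\varepsilon,1-\varepsilon)$, then $\lambda_x^\varepsilon\le0$, and we put $r_x^\varepsilon=0$. Otherwise $\tilde J_x^\varepsilon=\tilde J_x$ and
\begin{align*}
\tilde m_x^\varepsilon&=\min\{\tilde m_x,\ \tilde M_x-\varepsilon\}\ \ge\ \Bigl(1-\frac\varepsilon{\tilde M_x}\Bigr)\tilde m_x,\\
\tilde m_{x+1}^\varepsilon&=\min\{\tilde m_{x+1},\ 1-\tilde M_x-\varepsilon\}\ \ge\ \Bigl(1-\frac\varepsilon{1-\tilde M_x}\Bigr)\tilde m_{x+1}.
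\end{align*}
In this case let $r_x^\varepsilon\ge0$ be the remainder \eqref{eq:key} for the triple $(\tilde m_x^\varepsilon,\tilde m_{x+1}^\varepsilon,\tilde J_x)$, so that $\lambda_x^\varepsilon+r_x^\varepsilon$ is the cost of that triple. The second bound in \eqref{eq:bounds} compares this cost with the untruncated cost $\tilde c_x$. In both cases we obtain
\[
\lambda_x^\varepsilon+r_x^\varepsilon\le\tilde c_x+|\tilde J_x|\Bigl[L\Bigl(\frac\varepsilon{\tilde M_x}\Bigr)+L\Bigl(\frac\varepsilon{1-\tilde M_x}\Bigr)\Bigr],
\]
where $L(s)=-\ln(1-s)$ for $0<s<1$ and $L(s)=0$ for $s\ge1$. Let $E(\varepsilon)\ge0$ be the last term, summed over bonds and integrated in time. Then
\[
\Lambda_\varepsilon+\tint\sum_xr_x^\varepsilon\le\tilde\cS+E(\varepsilon).
\]
By Tonelli's theorem and \eqref{eq:l1},
\[
\int_0^{1/2}E(\varepsilon)\,\frac{d\varepsilon}\varepsilon\le2\int_0^1L(s)\,\frac{ds}s\;\tint\sum_x|\tilde J_x|<\infty ,
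\]
so $E(\varepsilon_k)\to0$ along some sequence $\varepsilon_k\to0$. On each bond $0<\tilde M_x<1$, and hence $r_x^\varepsilon\to r_x$ pointwise. Fatou's lemma along $\varepsilon_k$ gives \eqref{eq:goal}. \qed

\end{document}
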